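\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Complexity Proof for Federated Learning\\
with Convex Global and Local Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) with convex constraints at the server and at the clients can be carried out by a proximal augmented Lagrangian (AL) method whose subproblems are solved by an inexact alternating direction method of multipliers (ADMM). He, Peng and Sun introduced this method and showed that, with locally Lipschitz gradients, it reaches accuracy $\epsilon$ within $\cO(\epsilon^{-2})$ outer and $\widetilde{\cO}(\epsilon^{-2})$ inner iterations. We give a short, self-contained proof of their theorem, for the same algorithm and all of its parameter values. One elementary inequality absorbs the inexactness of both loops. In the inner loop we eliminate the multipliers, and a single recursion then gives both boundedness and linear convergence. The constants are explicit, and no Lipschitz condition on the global constraint is needed.
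\end{abstract}

\noindent\textbf{Keywords:} Federated learning, convex constraints, augmented Lagrangian, inexact ADMM, iteration complexity

\medskip
\noindent\textbf{Mathematics Subject Classification:} 65Y20, 68W15, 90C25, 90C60

\section{Introduction}
In federated learning (FL), several clients train one model with the help of a server, and each party keeps its data to itself. Training alternates between local computation and the exchange of messages. The number of these rounds is the basic measure of cost.

\subsection{Federated learning under constraints}
Constraints may depend on private data too. In Neyman--Pearson classification, for instance, each client may require the loss on its own samples of a priority class to stay below a threshold. He, Peng and Sun~\cite{HPS} model such tasks, with $n\ge1$ clients, as
\begin{equation}\label{prob}
\boxed{\ \min_{w\in\R^d}\ \sum_{i=1}^n f_i(w)+h(w)\quad\text{s.t.}\quad c_i(w)\le0,\quad 0\le i\le n.\ }
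\end{equation}
Client $i$ holds $f_i:\R^d\to\R$ and the local constraint $c_i:\R^d\to\R^{m_i}$. The server holds $h:\R^d\to(-\infty,\infty]$ and the global constraint $c_0:\R^d\to\R^{m_0}$.

\begin{assumption}\label{asp:cvx}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item The functions $f_i$ and all components of $c_0,\dots,c_n$ are convex and continuously differentiable, and $h$ is proper, closed and convex.
\item For $1\le i\le n$, the maps $\nabla f_i$ and $\nabla c_i$ are locally Lipschitz on $\R^d$.
\end{enumerate}
\end{assumption}

It is also assumed in~\cite{HPS} that $\nabla c_0$ is locally Lipschitz and that the proximal operator of $h$ can be evaluated. These conditions help the server compute its step, but we will not need them to count iterations.

\subsection{Contributions}
The main theorem of~\cite{HPS} bounds the outer and inner iterations of a proximal augmented Lagrangian (AL) method for~\eqref{prob} with an inexact ADMM as subproblem solver. Its proof there passes through ten lemmas. It also relies on the maximal monotonicity of the KKT operator and on two results of Lu and Zhou~\cite{LZ} about inexact proximal point steps. We prove the theorem (Theorem~\ref{thm:main} below) from the basic properties of convex functions, with the following simplifications.

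\begin{itemize}[leftmargin=1.2em]
\item \emph{One inequality handles inexactness in both loops.} Lemma~\ref{lem:key} applies directly to the residuals that the algorithms control. We never compare an iterate with an exact resolvent, so neither maximal monotonicity nor proximal point theory is needed.
\item \emph{The ADMM multipliers are eliminated.} Up to the prescribed tolerance, a client's multiplier is minus its gradient. This substitution replaces the primal--dual potential of~\cite{HPS}, and the estimates of its cross terms, by the norm of one vector and the triangle inequality (Lemma~\ref{lem:step}).
\item \emph{One recursion covers all subproblems.} That lemma contains no Lipschitz constant, so it places the iterates of all calls in a common ball. On this ball the same recursion is a contraction, up to a geometrically decaying error (Theorem~\ref{thm:inner}).
\end{itemize}

\subsection{Related work}
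\paragraph{FL with general constraints}
Both algorithms below, the guarantees on their output and the orders of complexity are due to He, Peng and Sun~\cite{HPS}. So is the plan of bounding the iterates first and invoking local Lipschitz continuity afterwards. Their method has since been applied to transmission scheduling~\cite{HTZK}. We are not aware of another proof of their theorem.

\paragraph{Proximal AL methods}
Rockafellar~\cite{Roc} identified the proximal AL method with the proximal point algorithm for the KKT operator, and Lu and Zhou~\cite{LZ} derived complexity bounds from this connection. Our outer estimate is Rockafellar's monotonicity inequality, written out against one saddle point and followed by the usual telescoping sum.

\paragraph{ADMM and Douglas--Rachford splitting}
The relation between these two methods is classical~\cite{Gab,EB}, and the vector that we track is the Douglas--Rachford variable. Lions and Mercier~\cite{LM} proved linear convergence of the splitting when one operator is strongly monotone and Lipschitz. Our contraction step is the reflection argument for that result, whose sharp form is due to Giselsson~\cite[Theorems~6.3 and~6.5]{Gis}. In FL, Pathak and Wainwright~\cite{PW} analyze an inexact Peaceman--Rachford method, and linear rates for related inexact methods appear in~\cite{DPY,DY}. These rates assume global Lipschitz continuity and concern a single problem. Here we need a bound on a specific stopping test, uniformly over a sequence of subproblems whose gradients are only locally Lipschitz. We borrow the ideas just listed, but no result of these papers is used without proof.

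\section{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\dist_\infty$ for distance in the maximum norm $\|\cdot\|_\infty$, $[\cdot]_+$ for the projection onto the nonnegative orthant, and $\log_+=\max\{\log,0\}$. Put $f=\sum_{i=1}^nf_i$, $c=(c_0,\dots,c_n)$ and $m=\sum_{i=0}^nm_i$. The transposed Jacobian of $c$ is $\nabla c$, and $\cN(\mu)$ is the normal cone of $\R^m_+$ at $\mu=(\mu_0,\dots,\mu_n)$. The Lagrangian of~\eqref{prob} is
\[
\cL(w,\mu)=f(w)+h(w)+\langle\mu,c(w)\rangle .
\]

\begin{assumption}\label{asp:dual}
Problem~\eqref{prob} and its dual $\sup_{\mu\ge0}\inf_w\cL(w,\mu)$ have optimal solutions $w^*$ and $\mu^*$ and the same optimal value.
\end{assumption}

Assumptions~\ref{asp:cvx} and~\ref{asp:dual} are in force throughout. We fix $z^*=(w^*,\mu^*)$ and note that
\begin{equation}\label{saddle}
\cL(w^*,\mu)\le f(w^*)+h(w^*)\le\cL(w,\mu^*)\qquad\text{for all }w\in\R^d,\ \mu\ge0 .
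\end{equation}

\begin{definition}[\cite{HPS}]
A pair $(w,\mu)\in\dom(h)\times\R^m_+$ is \emph{$(\epsilon_1,\epsilon_2)$-optimal} if
\[
\dist_\infty\bigl(0,\nabla f(w)+\partial h(w)+\nabla c(w)\mu\bigr)\le\epsilon_1
\quad\text{and}\quad
\dist_\infty\bigl(c(w),\cN(\mu)\bigr)\le\epsilon_2 .
\]
\end{definition}

The next inequality serves both loops. For $\delta=0$ it is the familiar computation showing that a firmly nonexpansive map has a nonexpansive reflection~\cite[Chapter~4]{BC}.

\begin{lemma}[\textbf{inexact reflection}]\label{lem:key}
In a real inner product space, let $\langle x,x-p\rangle\le\delta\|x\|$ with $\delta\ge0$. Then $\|x\|\le\|p\|+\delta$ and $\|2x-p\|\le\|p\|+2\delta$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\|x\|^2\le(\|p\|+\delta)\|x\|$, which gives the first bound. Hence
\[
\|2x-p\|^2=\|p\|^2+4\langle x,x-p\rangle\le\|p\|^2+4\delta(\|p\|+\delta)=(\|p\|+2\delta)^2.\qedhere
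\]
\end{proof}

\section{The proximal AL based FL algorithm}\label{sec:outer}
This section recalls the outer loop of~\cite{HPS} and states the main theorem.

\subsection{Algorithm description}
Fix $\beta>0$, and set $\sigma=1/((n+1)\beta)$ and $f_0=0$. At the iterate $z^k=(w^k,\mu^k)$, the proximal AL function is $\ell_k=h+\sum_{i=0}^nP_{i,k}$, where
\[
P_{i,k}(w)=f_i(w)+\frac1{2\beta}\Bigl(\|[\mu_i^k+\beta c_i(w)]_+\|^2-\|\mu_i^k\|^2\Bigr)+\frac\sigma2\|w-w^k\|^2 .
\]
Each $P_{i,k}$ is $\sigma$-strongly convex, with gradient
\begin{equation}\label{grad}
\nabla P_{i,k}(w)=\nabla f_i(w)+\nabla c_i(w)[\mu_i^k+\beta c_i(w)]_++\sigma(w-w^k).
\end{equation}
In particular, $\ell_k$ has a unique minimizer $\bar w^k$.

\begin{algorithm}[ht]
\caption{The proximal AL based FL algorithm of~\cite{HPS}}\label{alg:outer}
\textbf{Input}: $\epsilon_1,\epsilon_2\in(0,1)$, $w^0\in\dom(h)$, $\mu^0\ge0$, $\bar s>0$, $\beta>0$.
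\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State With $\tau_k=\bar s/(k+1)^2$, run Algorithm~\ref{alg:inner} to obtain $w^{k+1}$ satisfying
\begin{equation}\label{inexact}
\dist_\infty(0,\partial\ell_k(w^{k+1}))\le\tau_k .
\end{equation}
\State The server ($i=0$) and the clients ($1\le i\le n$) set $\mu_i^{k+1}=[\mu_i^k+\beta c_i(w^{k+1})]_+$.
\State Stop and return $(w^{k+1},\mu^{k+1})$ if
\begin{equation}\label{stop-outer}
\|w^{k+1}-w^k\|_\infty+\beta\tau_k\le\beta\epsilon_1
\quad\text{and}\quad
\|\mu^{k+1}-\mu^k\|_\infty\le\beta\epsilon_2 .
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

Iterations of Algorithm~\ref{alg:outer} are called \emph{outer}, and those of Algorithm~\ref{alg:inner} are called \emph{inner}. Each iteration of either kind takes one round of communication.

\subsection{Complexity analysis}
Let
\[
r_0=\|z^0-z^*\|,\qquad R=r_0+2\sqrt d\,\bar s\beta .
\]
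The following lemma, proved in Appendix~\ref{apx:outer}, contains the estimates that we need on the outer iterates.

\begin{lemma}[\textbf{iterates of Algorithm~\ref{alg:outer}}]\label{lem:outer}
Every iterate $z^k$ generated by Algorithm~\ref{alg:outer} satisfies
\[
\|z^k-z^*\|\le R,\qquad\|\bar w^k-w^*\|\le R,\qquad\sum_{j<k}\|z^{j+1}-z^j\|^2\le2R^2 .
\]
\end{lemma}

We can now state the theorem of He, Peng and Sun. Its proof is completed in Appendix~\ref{apx:main}. The constants $C$ and $\kappa$ come from Theorem~\ref{thm:inner} and do not depend on $\epsilon_1,\epsilon_2$.

\begin{theorem}[\textbf{complexity of Algorithm~\ref{alg:outer}}]\label{thm:main}
Under Assumptions~\ref{asp:cvx} and~\ref{asp:dual}, Algorithm~\ref{alg:outer} stops and returns an $(\epsilon_1,\epsilon_2)$-optimal pair. Moreover,
\begin{enumerate}[label={\rm(\alph*)}]
\item the number of outer iterations is at most
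\[
K:=1+\frac{6R^2}{\beta^2}\max\{\epsilon_1^{-2},\epsilon_2^{-2}\}=\cO(\max\{\epsilon_1^{-2},\epsilon_2^{-2}\});
\]
\item the total number of inner iterations is at most
\[
K\bigl(2+2\kappa\log_+(CK^2/\bar s)\bigr)=\widetilde\cO(\max\{\epsilon_1^{-2},\epsilon_2^{-2}\}),
\]
where $\widetilde\cO$ hides one logarithmic factor.
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $\sqrt d$ in $R$ comes from $\|\cdot\|\le\sqrt d\,\|\cdot\|_\infty$ on $\R^d$. In~\cite{HPS} this conversion is written with $\sqrt n$ in the outer analysis and omitted in the inner one, which affects the constants but not the orders. After this correction, the explicit outer bound there has the same form as $K$, up to absolute constants.
\end{remark}

\section{The inexact ADMM}\label{sec:inner}
We now fix an outer iteration $k$ reached by Algorithm~\ref{alg:outer}, and write $P_i=P_{i,k}$ and $\bar w=\bar w^k$. From here on, sums and extrema over $i$ run over the clients $1\le i\le n$.

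\subsection{Algorithm description}
Algorithm~\ref{alg:inner} applies ADMM to the minimization of $(P_0+h)(v)+\sum_iP_i(u_i)$ subject to $u_i=v$. The server approximately minimizes
$(P_0+h)(v)+\sum_i\frac{\rho_i}2\|u_i^t+\lambda_i^t/\rho_i-v\|^2$.
Client $i$ then approximately minimizes
$P_i(u)+\langle\lambda_i^t,u-v^{t+1}\rangle+\frac{\rho_i}2\|u-v^{t+1}\|^2$.
Conditions~\eqref{server} and~\eqref{client} spell out the accuracy that~\cite{HPS} requires of these steps. The exact minimizers satisfy them, and our results hold for every choice that does.

\begin{algorithm}[ht]
\caption{The inexact ADMM of~\cite{HPS}, as called at outer iteration $k$}\label{alg:inner}
\textbf{Input}: $w^k$, $\tau_k$, and parameters $q\in(0,1)$ and $\rho_1,\dots,\rho_n>0$ common to all calls.
\begin{algorithmic}[1]
\State Set $u_i^0=w^k$ and $\lambda_i^0=-\nabla P_i(w^k)$ for $1\le i\le n$.
\For{$t=0,1,2,\dots$}
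\State \textbf{Server:} find and broadcast $v^{t+1}$ such that, for some $\zeta^t$ with $\|\zeta^t\|_\infty\le q^t$,
\begin{equation}\label{server}
\zeta^t+\sum_i\bigl[\lambda_i^t+\rho_i(u_i^t-v^{t+1})\bigr]\in\partial(P_0+h)(v^{t+1}).
\end{equation}
\State \textbf{Client $i$:} find $u_i^{t+1}$ such that
\begin{equation}\label{client}
\|\nabla P_i(u_i^{t+1})+\lambda_i^{t+1}\|_\infty\le q^t,
\quad\text{where}\quad
\lambda_i^{t+1}=\lambda_i^t+\rho_i(u_i^{t+1}-v^{t+1}).
\end{equation}
\State \textbf{Client $i$:} send $u_i^{t+1}+\lambda_i^{t+1}/\rho_i$ and $\|\eta_i^t\|_\infty$ to the server, where
\[
\eta_i^t=\nabla P_i(v^{t+1})+\lambda_i^t+\rho_i(u_i^t-v^{t+1}).
\]
\State \textbf{Server:} stop and return $w^{k+1}=v^{t+1}$ if
\begin{equation}\label{stop-inner}
q^t+\sum_i\|\eta_i^t\|_\infty\le\tau_k .
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

Adding $\sum_i\nabla P_i(v^{t+1})$ to both sides of~\eqref{server} gives $\zeta^t+\sum_i\eta_i^t\in\partial\ell_k(v^{t+1})$. Thus the test~\eqref{stop-inner} does guarantee~\eqref{inexact}.

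\subsection{Complexity analysis}
Give $(\R^d)^n$ the inner product $\langle x,y\rangle_\rho=\sum_i\rho_i\langle x_i,y_i\rangle$ and the associated norm $\|\cdot\|_\rho$. We measure the server's point, the clients' points and the clients' gradients relative to $\bar w$:
\[
x_i^t=v^{t+1}-\bar w,\qquad
a_i^t=u_i^t-\bar w,\qquad
g_i^t=\frac{\nabla P_i(u_i^t)-\nabla P_i(\bar w)}{\rho_i}.
\]
The quantity that we track is $D_t=\|a^t+g^t\|_\rho$. By strong convexity,
\begin{equation}\label{acute}
\langle a^t,g^t\rangle_\rho\ge\sigma\sum_i\|a_i^t\|^2\ge0,
\qquad\text{so}\qquad
\|a^t\|_\rho\le D_t\quad\text{and}\quad\|a^t-g^t\|_\rho\le D_t .
\end{equation}
The next two results are proved in Appendix~\ref{apx:inner}.

\begin{lemma}[\textbf{one step of Algorithm~\ref{alg:inner}}]\label{lem:step}
Let $\gamma=q^{-1}(d\sum_i\rho_i^{-1})^{1/2}$. At every iteration $t$,
\[
\|x^t\|_\rho\le D_t+2\gamma q^t
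\qquad\text{and}\qquad
D_{t+1}\le\tfrac12D_t+\tfrac12\|a^t-g^t\|_\rho+4\gamma q^t .
\]
\end{lemma}

Together with~\eqref{acute}, this keeps $D_t$ bounded. The gradients are Lipschitz on bounded sets, which makes $\|a^t-g^t\|_\rho$ smaller than $D_t$ by a fixed factor. Linear convergence follows.

\begin{theorem}[\textbf{uniform complexity of Algorithm~\ref{alg:inner}}]\label{thm:inner}
There are constants $C,\kappa>0$, independent of $k$, $\epsilon_1$, $\epsilon_2$ and of the choice of inexact steps, such that the call at outer iteration $k$ stops within $2+2\kappa\log_+(C/\tau_k)$ iterations.
\end{theorem}

\begin{remark}
(a) The coefficient $\kappa$ is given in~\eqref{kappa}. As a function of $q$, $\sigma$, the $\rho_i$ and the local Lipschitz constant, it has the same order as the corresponding coefficient in~\cite{HPS}.
(b) The logarithm cannot be removed, because~\eqref{stop-inner} requires $q^t\le\tau_k$.
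\end{remark}

\section{Concluding remarks}
The complexity theorem of~\cite{HPS} follows by applying Lemma~\ref{lem:key} twice: at a saddle point for the outer loop, and at the subproblem minimizer for the inner loop. The server's inner step enters only through the monotonicity of $\partial(P_0+h)$, which is why Lipschitz continuity is needed only at the clients. As in~\cite{HPS}, the bounds count iterations and hence communication rounds. They do not count the local work within a round.

\appendix
\section*{Appendix}
Appendix~\ref{apx:outer} treats the outer loop, Appendix~\ref{apx:inner} treats the inner loop, and Appendix~\ref{apx:main} combines them.

\section{Proof of Lemma~\ref{lem:outer}}\label{apx:outer}
\begin{proof}
Take any $w$ and $\xi$ with $\xi\in\partial\ell_k(w)$, and put $\mu=[\mu^k+\beta c(w)]_+$ and $z=(w,\mu)$. By~\eqref{grad} and the optimality condition for the projection $[\cdot]_+$,
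\begin{equation}\label{kkt}
\xi-\frac{w-w^k}\beta\in\nabla f(w)+\partial h(w)+\nabla c(w)\mu,
\qquad
c(w)-\frac{\mu-\mu^k}\beta\in\cN(\mu).
\end{equation}
The first inclusion exhibits a subgradient at $w$ of the convex function $\cL(\cdot,\mu)$. Testing it against $w^*$, and the second inclusion against $\mu^*$, we get
\begin{align*}
\cL(w,\mu)-\cL(w^*,\mu)&\le\langle\xi,w-w^*\rangle-\beta^{-1}\langle w-w^k,w-w^*\rangle,\\
\cL(w,\mu^*)-\cL(w,\mu)&\le-\beta^{-1}\langle\mu-\mu^k,\mu-\mu^*\rangle .
\end{align*}
The left sides have a nonnegative sum by~\eqref{saddle}. Therefore
\begin{equation}\label{mono}
\langle z-z^*,z-z^k\rangle\le\beta\|\xi\|\,\|z-z^*\|,
\end{equation}
and Lemma~\ref{lem:key}, with $x=z-z^*$ and $p=z^k-z^*$, gives $\|z-z^*\|\le\|z^k-z^*\|+\beta\|\xi\|$.

For $z=z^{k+1}$, condition~\eqref{inexact} lets us take $\beta\|\xi\|\le\delta_k:=\sqrt d\,\beta\tau_k$. Since $\sum_k\delta_k\le R-r_0$, every iterate satisfies $\|z^k-z^*\|\le R$. The choice $w=\bar w^k$, $\xi=0$ then gives $\|\bar w^k-w^*\|\le R$. Finally, expanding the inner product in~\eqref{mono} with $z=z^{k+1}$ yields
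\[
\|z^{k+1}-z^k\|^2\le\|z^k-z^*\|^2-\|z^{k+1}-z^*\|^2+2R\delta_k .
\]
The right sides sum to at most $r_0^2+2R(R-r_0)\le2R^2$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:inner}}\label{apx:inner}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Let $e_i^t=(\nabla P_i(u_i^t)+\lambda_i^t)/\rho_i$. We have $e^0=0$, and $\|\rho_ie_i^t\|\le\sqrt d\,q^{t-1}$ for $t\ge1$ by~\eqref{client}. Hence $\|e^t\|_\rho\le\gamma q^t$ for all $t$. We eliminate the multipliers by writing
\begin{equation}\label{elim}
\lambda_i^t=\rho_i(e_i^t-g_i^t)-\nabla P_i(\bar w).
\end{equation}
The server's condition~\eqref{server} and the optimality of $\bar w$ now read
\begin{align*}
\zeta^t+\sum_i\rho_i(e_i^t+a_i^t-g_i^t-x_i^t)-\sum_i\nabla P_i(\bar w)&\in\partial(P_0+h)(v^{t+1}),\\
-\sum_i\nabla P_i(\bar w)&\in\partial(P_0+h)(\bar w).
\end{align*}
Since the subdifferential of a convex function is monotone,
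\[
\langle x^t,x^t-(a^t-g^t)\rangle_\rho
\le\langle x^t,e^t\rangle_\rho+\langle v^{t+1}-\bar w,\zeta^t\rangle
\le2\gamma q^t\|x^t\|_\rho ,
\]
where we used $\|v^{t+1}-\bar w\|\le\rho_1^{-1/2}\|x^t\|_\rho$ and $\|\zeta^t\|\le\sqrt d\,q^t$. Lemma~\ref{lem:key} and~\eqref{acute} give the bound on $\|x^t\|_\rho$, and also
\[
\|2x^t-(a^t-g^t)\|_\rho\le\|a^t-g^t\|_\rho+4\gamma q^t .
\]
By~\eqref{elim}, the multiplier update in~\eqref{client} becomes
\[
a^{t+1}+g^{t+1}=x^t+g^t+e^{t+1}-e^t
=\tfrac12(a^t+g^t)+\tfrac12\bigl(2x^t-(a^t-g^t)\bigr)+e^{t+1}-e^t .
\]
The triangle inequality gives the bound on $D_{t+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}
\begin{proof}
\emph{Boundedness.} For $1\le i\le n$, the right side of~\eqref{grad} is a locally Lipschitz function of $(w,z^k)$, and hence is Lipschitz on bounded sets. So for each $r>0$ there is a number $L(r)$ such that $\nabla P_1,\dots,\nabla P_n$ are $L(r)$-Lipschitz on $\{w:\|w-w^*\|\le r\}$ whenever $\|z^k-z^*\|\le R$. Lemma~\ref{lem:outer} provides this last condition, and places $w^k$ and $\bar w$ within distance $R$ of $w^*$. Thus
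\[
D_0+\frac{4\gamma}{1-q}\le M:=2R\Bigl(\sum_i\frac{(\rho_i+L(R))^2}{\rho_i}\Bigr)^{1/2}+\frac{4\gamma}{1-q}.
\]
Lemma~\ref{lem:step} and~\eqref{acute} give $D_{t+1}\le D_t+4\gamma q^t$, and therefore $\|a^t\|_\rho\le M$ and $\|x^t\|_\rho\le M$ for all $t$. So $\bar w$ and all the points $u_i^t$ and $v^{t+1}$ lie within distance $R'=R+M/\min_i\sqrt{\rho_i}$ of $w^*$. Put
\begin{equation}\label{kappa}
L=L(R'),\qquad
\kappa=\max\Bigl\{\frac1{1-q},\ \max_i\frac{(\rho_i+L)^2}{\sigma\rho_i}\Bigr\}.
\end{equation}
These constants do not depend on $k$, and $\kappa\ge4$ because $L\ge\sigma$.

\emph{Contraction.} From $\|g_i^t\|\le L\|a_i^t\|/\rho_i$ and~\eqref{acute} we obtain $D_t^2\le\kappa\sigma\sum_i\|a_i^t\|^2\le\kappa\langle a^t,g^t\rangle_\rho$. Hence
\[
\|a^t-g^t\|_\rho^2=D_t^2-4\langle a^t,g^t\rangle_\rho\le(1-2/\kappa)^2D_t^2 ,
\]
and Lemma~\ref{lem:step} gives $D_{t+1}\le(1-1/\kappa)D_t+4\gamma q^t$. Let $\theta=1-1/(2\kappa)$ and $A=M+8\gamma\kappa$. Since $q\le\theta$ and $4\gamma\le A/(2\kappa)$, induction yields $D_t\le A\theta^t$.

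\emph{Termination.} With $e^t$ as in the preceding proof,
\[
\eta_i^t=\nabla P_i(v^{t+1})-\nabla P_i(u_i^t)+\rho_i(a_i^t-x_i^t+e_i^t).
\]
Using $\rho_i+L\le\sqrt{\sigma\kappa\rho_i}$, then~\eqref{acute} and Lemma~\ref{lem:step}, we find
\[
\|\eta_i^t\|\le(\rho_i+L)\bigl(\|a_i^t\|+\|x_i^t\|+\|e_i^t\|\bigr)
\le\sqrt{\sigma\kappa}\,(2D_t+3\gamma q^t)\le3A\sqrt{\sigma\kappa}\,\theta^t .
\]
With $C=1+3nA\sqrt{\sigma\kappa}$, the left side of~\eqref{stop-inner} is therefore at most $C\theta^t\le C\exp(-t/(2\kappa))$. The call starts at $t=0$ and stops no later than $t=\lceil2\kappa\log_+(C/\tau_k)\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}
\begin{proof}
By Theorem~\ref{thm:inner}, every outer iteration that begins is completed. Let $\epsilon=\min\{\epsilon_1,\epsilon_2\}$, and suppose that the test~\eqref{stop-outer} fails for $k=0,\dots,N-1$. Each such $k$ satisfies $\beta\epsilon<\|z^{k+1}-z^k\|+\beta\tau_k$. We square and sum, using Lemma~\ref{lem:outer} and $\sum_k\beta\tau_k\le R$:
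\[
N\beta^2\epsilon^2\le2\sum_{k<N}\|z^{k+1}-z^k\|^2+2\sum_{k<N}(\beta\tau_k)^2\le6R^2 .
\]
Thus $N+1\le K$, which proves termination and~(a). Every call then has $\tau_k\ge\bar s/K^2$, so Theorem~\ref{thm:inner} gives~(b).

Finally, apply~\eqref{kkt} to the returned pair $z^{k+1}$, with $\|\xi\|_\infty\le\tau_k$. By~\eqref{stop-outer}, the two inclusions show that this pair is $(\epsilon_1,\epsilon_2)$-optimal.
\end{proof}

\end{document}
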